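# Indefinite LQ Gaussian Control of Backward Stochastic Differential Equations with Partial Observation: When Are Linear Controls Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear-quadratic (LQ) control of a backward stochastic differential equation (BSDE) whose own state is observed in white noise. The terminal value is Gaussian, the generator does not depend on $Z$, and the cost has no $Y$–$Z$ cross terms. The weights may be indefinite, provided the cost is uniformly convex under complete information. We prove that linear controls are optimal for all such costs and terminal values if and only if the anticausal response of the observation to the control vanishes. Otherwise they can lose an unbounded factor. If this response is small relative to the data, the optimal control is unique and linear, and we construct it. For a class of problems in which the terminal value is revealed, then observed, then acted upon, we give a necessary and sufficient matrix condition for linear optimality. In the scalar case of this class, with a single weight $N$ on $Z$ and control Gramian $\Gamma$, linear controls are optimal at every signal-to-noise ratio exactly when $1+\Gamma N\ge 1/\sqrt2$.

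## 1. Introduction

The backward stochastic LQ (BSLQ) problem was solved by Lim and Zhou [11] for nonnegative weights, and by Sun, Wu and Xiong [16] for indefinite ones. Wang, Wang and Yan [19] treated partial information, where the controller sees one of two Brownian motions. Li, Yu and Yue [10] solved the indefinite problem in that setting. They left open the case of *partial observation*, where the information comes from a process that depends on the control.

For forward Gaussian systems this dependence is harmless. The controller subtracts the effect of its past actions from the observation, and the optimal control is linear in the Kalman–Bucy filter [6, 22]. A related decomposition works for forward-backward systems whose forward state is observed [20]. A backward state, however, contains the conditional expectation of *future* controls given the complete information. The controller cannot compute this term, so it cannot subtract it.

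Economists know this circularity [3]. Svensson and Woodford [17] found that estimation and control do not separate for linear policies in discrete-time models of this kind. We ask whether linear policies are optimal at all.

The closest results concern teams of controllers. In Witsenhausen's example [21], nonlinear strategies can win by an unbounded factor [14]. Bansal and Başar [2] proved linear optimality for other teams by information inequalities, and Lu and Li [13] recently determined when it holds in Witsenhausen's scalar problem. Babichenko [1] studies linear equilibria of forward games with endogenous signals. These results do not cover the BSLQ problem. Here there is one controller, and the observed signal is forced by a martingale condition and an exact terminal constraint.

Under the hypotheses of Section 2, our contributions are as follows.

(1) We solve the problem when the anticausal response $\varpi$ in (2.4) is small relative to the data. The optimal control is unique among all admissible controls. It is linear and is obtained from a deterministic problem (Proposition 3.1 and Theorem 3.1).

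(2) We classify the systems for which linear controls are always optimal: they are those with $\varpi=0$. For every other system, the ratio of the best linear cost to the true value is unbounded, even for positive definite weights (Theorem 3.2).

(3) For the sequential problems of Hypothesis (H4), in any dimension, we characterize linear optimality exactly (Theorem 3.3). In the scalar case with a single weight $N$ on $Z$, this gives the threshold $1+\Gamma N=1/\sqrt2$, whereas convexity persists while $1+\Gamma N>0$ (Corollary 3.1).

(4) In that scalar problem with $N\ge0$, linear controls remain optimal when observation and action overlap, as long as the terminal value is revealed first (Theorem 3.4).

Section 2 formulates the problem, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Problem Formulation

For matrices, let $\langle M,N\rangle=\operatorname{tr}(M^\top N)$ and $|z|_N^2=\langle Nz,z\rangle$. All $L^2$ norms are written $\|\cdot\|$, and $C$ denotes a constant that may change from line to line. Let $W_1,W_2$ be independent Brownian motions of dimensions $d_1,d_2\ge1$, with augmented filtration $\mathbb F$. Let $L^2_{\mathbb F}$ denote the square-integrable progressively measurable processes.

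The state $Y\in\mathbb R^n$ and the observation $y\in\mathbb R^{d_2}$ satisfy
$$dY=(AY+Bu)\,dt+Z_1dW_1+Z_2dW_2,\qquad Y(T)=\xi,\tag{2.1}$$
$$dy=HY\,dt+dW_2,\qquad y(0)=0,\tag{2.2}$$
where $\xi=x(T)$ and $x(t)=\int_0^tF\,dW_1$. The cost is
$$J(\xi;u)=\mathbb E\Big\{|Y(0)|_G^2+\int_0^T\big[|Y|_Q^2+2\langle SY,u\rangle+|Z_1|_{N_1}^2+|Z_2|_{N_2}^2+|u|_R^2\big]dt\Big\}.\tag{2.3}$$

**Hypothesis (H1).** $A,B,F,H$ are deterministic, measurable and bounded.

**Hypothesis (H2).** The weights are deterministic, measurable and bounded, and $G,Q,N_1,N_2,R$ are symmetric.

**Hypothesis (H3).** For some $\delta>0$, $J(0;u)\ge\delta\|u\|^2$ for all $u\in L^2_{\mathbb F}$.

Compared with [10], we omit $Z$ from the generator and omit the $Y$–$Z$ cross terms. These generally destroy Gaussianity even under complete information. Remark 3.1 explains why (H3) is imposed on all of $L^2_{\mathbb F}$. The model includes observations of a centered linear forward signal driven by $W_1$, since such a signal can be appended to $Y$ as an uncontrolled component.

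Each $u\in L^2_{\mathbb F}$ determines $y$. Let $\mathbb G^u=(\mathcal G_t^u)$ be the augmented filtration of $y$, and put
$$\mathcal U_{ad}=\{u\in L^2_{\mathbb F}:u\text{ is }\mathbb G^u\text{-progressively measurable}\}.$$

**Problem (BSLQ-O).** Minimize $J(\xi;u)$ over $\mathcal U_{ad}$. The infimum is denoted by $V$.

A process is *linear* if its value at each time is a constant plus a Wiener integral in $(W_1,W_2)$. Let $V_{\rm lin}$ be the infimum over linear admissible controls. With $\dot\Phi=A\Phi$ and $\Phi(T)=I$, define
$$\varpi^2=\iint_{0<s<t<T}|H(s)\Phi(s)\Phi(t)^{-1}B(t)|^2\,ds\,dt.\tag{2.4}$$

We make two reductions. First, replacing $Y$ by $\Phi^{-1}Y$ preserves the hypotheses and $\varpi$, so **we take $A=0$ in all formulas and proofs**. Second, subtracting $\mathbb Eu$ from $u$ leaves $\mathbb G^u$ unchanged, and
$$J(\xi;u)=J(\xi;u-\mathbb Eu)+J(0;\mathbb Eu).$$
Both infima may therefore be taken over centered controls, for which $Y(0)=0$.

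The following example shows what nonlinear feedback can do.

**Example 2.1.** Let all dimensions be $2$, and let $T=4$, $\xi=W_1(1)$, $H=1_{[2,3]}I$ and $B=1_{[3,4]}I$. Let $O$ be $\pi$ times the rotation by a right angle, so that $e^O=-I$. Let $\chi$ be the indicator that the first coordinate of $y(2)-y(1)$ is positive. Use the feedback
$$u(t)=-1_{[3,4]}(t)\,\chi\int_2^3Oe^{O(s-3)}dy(s).$$
Any square-integrable solution $Y$ is a martingale on $[0,3]$. On $\{\chi=0\}$ it equals $\xi$ after time $2$. On $\{\chi=1\}$, conditioning the terminal identity gives
$$e^{O(t-3)}Y(t)=\xi+\int_2^tOe^{O(s-3)}dy(s),\qquad 2\le t\le3.$$
Equivalently, $Y(2)=-\xi$ and $dY=O\,dW_2$ on $[2,3]$.

Thus the closed loop is uniquely solvable, with $Y(2)=(1-2\chi)\xi$. It follows that $Y=0$ on $[0,1]$ and $Z_1\equiv0$. By Lemma 3.1 below, no linear control achieves $Z_1\equiv0$.

## 3. Main Results

### 3.1 The best linear control

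A *kernel* is a square-integrable matrix function on $\{0<s<t<T\}$. We use the following standard consequence of the Volterra resolvent and the stochastic Fubini theorem.

**(V)** Suppose $\eta$ is $W_2$ plus the integral of a process in $L^2_{\mathbb F}$, and $d\eta'=d\eta+\big(\int_0^tv(t,s)\,d\eta(s)\big)dt$ for a kernel $v$. Then $\eta$ is recovered from $\eta'$ by a transformation of the same form. In particular, they generate the same filtration.

Given a kernel $k$, define
$$\Theta(s)=-\int_s^TB(t)k(t,s)\,dt,\qquad \dot L=-\Theta HL,\quad L(T)=I,\tag{3.1}$$
$$d\zeta=HLx\,dt+dW_2,\qquad u^k(t)=\int_0^tk(t,s)\,d\zeta(s).\tag{3.2}$$

**Lemma 3.1.** *Under (H1), the centered linear admissible controls are exactly the controls $u^k$. For $u=u^k$, the filtration $\mathbb G^u$ is that of $\zeta$, and*
$$Y=Lx+\int_0^\cdot\Theta\,d\zeta+\int_0^\cdot Bu\,dt,\qquad Z_1=LF,\qquad Z_2=\Theta.\tag{3.3}$$

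*Proof.* By Itô's formula, (3.3) satisfies the differential equation in (2.1). By (3.1) and Fubini's theorem, its terminal value is $\xi$. Then (V) shows that $y$ and $\zeta$ have the same filtration, so $u^k$ is admissible.

Conversely, let $u$ be centered, linear and admissible, and let $k$ be its kernel with respect to $W_2$. Then $Z_1$ is deterministic and $Z_2=\Theta$. For a Wiener integral $X$ and $a=(a_1,a_2)\in L^2(0,T)$, let $X[a]$ be the change in $X$ under the shift $W\mapsto W+\int a\,dt$.

Given $a_1$, solve the Volterra equation $a_2+HY[a]=0$. This shift fixes $y$ and preserves null sets, so $u[a]=0$. Hence $f=Y[a]$ satisfies
$$\dot f=Z_1a_1-\Theta Hf,\qquad f(0)=0,\qquad f(T)=\int_0^TFa_1\,dt.$$
Thus $f(t)=L(t)\int_0^tL^{-1}Z_1a_1\,ds$. As $a_1$ is arbitrary, $Z_1=LF$. Consequently $f=Lx[a]$, $\zeta[a]=0$ and $u^k[a]=0$. The difference $u-u^k$ has no $W_2$-kernel and is fixed by all these shifts, so it vanishes. ∎

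Any $\Theta\in L^2(0,T)$ determines $L$, $\zeta$ and the Kalman–Bucy filter
$$\dot P=FF^\top-KK^\top,\quad K=PL^\top H^\top,\quad d\hat x=K\,d\nu,\quad d\nu=d\zeta-HL\hat x\,dt,$$
started from zero. For $p,q\in\mathbb R^{n\times d_2}$, consider the deterministic steering problem
$$\mathcal V(s;p,q)=\inf\Big\{\int_s^T\big[|f|_Q^2+2\langle Sf,\upsilon\rangle+|\upsilon|_R^2\big]dt:\ \dot f=B\upsilon,\ f(s)=p,\ f(T)=q\Big\},$$
with $\inf\emptyset=+\infty$.

**Proposition 3.1.** *Under (H1)–(H3), $V_{\rm lin}$ is attained, and*
$$V_{\rm lin}=\min_{\Theta}\int_0^T\Big[|LF|_{N_1}^2+|\Theta|_{N_2}^2+\operatorname{tr}(QLPL^\top)+\mathcal V(s;LK+\Theta,K)\Big]ds.\tag{3.4}$$
*Whenever the integral is finite, it is the cost of the admissible control*
$$u(t)=\int_0^t\upsilon(t,s)\,d\nu(s),\tag{3.5}$$
*where $\upsilon(\cdot,s)$ attains $\mathcal V(s;LK+\Theta,K)$.*

*Proof.* We have $\|k\|\le\|u^k\|$, so by (H3) a minimizing sequence has a subsequence $k_j\rightharpoonup k$. Then $\Theta_j\rightharpoonup\Theta$. By Gronwall's inequality and the Arzelà–Ascoli theorem, $L_j\to L$ uniformly. Hence $u^{k_j}\rightharpoonup u^k$, and convexity shows that $u^k$ attains $V_{\rm lin}$.

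Now fix $\Theta$. By (V), the processes $\int k\,d\zeta$ are the processes $\int\upsilon\,d\nu$, with $\upsilon$ any kernel. For such a process $u$, put $\hat Y=L\hat x+\int\Theta\,d\zeta+\int Bu\,dt$. Then
$$d\hat Y=Bu\,dt+(LK+\Theta)\,d\nu.$$
The kernel $k$ generates $\Theta$ through (3.1) if and only if $\hat Y(T)=\hat x(T)$. This means that $\upsilon(\cdot,s)$ is feasible for the steering problem for almost every $s$. In that case $Y-\hat Y=L(x-\hat x)$, and Itô's isometry gives the integrand of (3.4), with the cost of $\upsilon(\cdot,s)$ in place of $\mathcal V$.

By (H3) for deterministic controls, the steering cost is uniformly convex on its feasible set and is at least $\frac\delta2\|\upsilon\|^2-C(|p|^2+|q|^2)$. Its minimizer is unique, hence Borel in $(s,p,q)$. The same bound shows that the minimizers form a kernel whenever the integral in (3.4) is finite. ∎

### 3.2 Comparison with nonlinear controls

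Fix a kernel $k$. For $w\in L^2_{\mathbb F}$, define
$$\varepsilon(t)=-\mathbb E\Big[\int_0^TBw\,ds\,\Big|\,\mathcal F_t\Big],\qquad d\varepsilon=z_1dW_1+z_2dW_2,$$
$$d\check\zeta=d\zeta+HL\varepsilon\,dt,\qquad (\mathcal Tw)(t)=w(t)+\int_0^tk(t,s)(HL\varepsilon)(s)\,ds.$$
The control $u^k+\mathcal Tw=\int k\,d\check\zeta+w$ is the linear feedback with an additional input $w$. In the next lemma, constants depend only on $T$, the dimensions, the bounds on the data, and $\|k\|$.

**Lemma 3.2.** *Let (H1)–(H3) hold.*

*(i) Every $u\in L^2_{\mathbb F}$ equals $u^k+\mathcal Tw$ for some $w$ with $\|w\|\le C\|u-u^k\|$.*

*(ii) The state of $u=u^k+\mathcal Tw$ is*
$$Y=L(x+\varepsilon)+\int_0^\cdot\Theta\,d\check\zeta+\int_0^\cdot Bu\,dt,\qquad Z_1=L(F+z_1),\qquad Z_2=\Theta+Lz_2.\tag{3.6}$$
*If $u$ is admissible, then $\check\zeta$ and $w$ are $\mathbb G^u$-adapted.*

*(iii) There is a centered linear process $\gamma$, with $\|\gamma\|\le C$, such that*
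$$J(\xi;u^k+\mathcal Tw)=J(\xi;u^k)+2\,\mathbb E\int_0^T\langle\gamma,w\rangle dt+J(0;\mathcal Tw).\tag{3.7}$$
*If $u^k$ attains $V_{\rm lin}$, then $\gamma(t)$ is independent of $\zeta|_{[0,t]}$ for almost every $t$.*

*Proof.* (i) Put $v=u-u^k$ and $\mu(t)=-\mathbb E[\int_0^TBv\,ds\mid\mathcal F_t]$. Define
$$\varepsilon=L(0)^{-1}\mu(0)+\int_0^\cdot L^{-1}d\mu,\qquad w=v-\int_0^\cdot kHL\varepsilon\,ds.$$
Integration by parts gives $-\int_0^TBw\,dt=\mu(T)+\int_0^T\dot L\varepsilon\,dt=\varepsilon(T)$. Thus $\mathcal Tw=v$, and the bound follows from these formulas.

(ii) Formula (3.6) is checked in the same way as (3.3). It gives
$$dy-H\Big(\int_0^tBu\,ds\Big)dt=d\check\zeta+H\Big(\int_0^t\Theta\,d\check\zeta\Big)dt.\tag{3.8}$$
By (V), $\check\zeta$ is $\mathbb G^u$-adapted. So is $w=u-\int k\,d\check\zeta$.

(iii) Expand the square and apply the Riesz theorem. The operator $\mathcal T$ preserves each Wiener chaos, and different chaoses are orthogonal for the bilinear form of (2.3). Hence $\gamma$ lies in the first chaos.

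Given a kernel $j$ and a small real $\lambda$, solve $w=\lambda\int j\,d\check\zeta$ by contraction among centered linear processes. The solution is $w=\lambda\int j\,d\zeta+O(\lambda^2)$. The control $u^k+\mathcal Tw=\int(k+\lambda j)\,d\check\zeta$ is linear, and it is admissible by (3.8) and (V). If $u^k$ attains $V_{\rm lin}$, then (3.7) forces $\gamma$ to be orthogonal to every $\int j\,d\zeta$. For jointly Gaussian variables, this is independence. ∎

For a nonlinear control, $w$ is adapted to a different filtration, so the middle term of (3.7) need not vanish. The next lemma shows that it is of second order. Its proof is the usual exponential-moment argument for Gaussian transport–entropy inequalities (compare [18]), applied conditionally.

**Lemma 3.3.** *Under (H1), let $u$ be admissible. Suppose that $HY=HLx+\beta+e$, where $\beta,e\in L^2_{\mathbb F}$ and $\beta$ is $\mathbb G^u$-adapted. Let $X=\int_0^t(g_1dW_1+g_2dW_2)$ be a vector of Wiener integrals independent of $\zeta|_{[0,t]}$, and put $\check X=X+\int_0^tg_2e\,ds$. Then every square-integrable $\mathcal G_t^u$-measurable vector $\phi$ satisfies*
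$$2\,\mathbb E\langle\phi,\check X\rangle\le\mathbb E|\phi|^2_{\operatorname{Cov}X}+\mathbb E\int_0^t|e|^2ds.\tag{3.9}$$

*Proof.* Work on $[0,t]$, and let $\mathbb W$ be Wiener measure on paths $(w_1,y)$. Put
$$D=\exp\Big(-\int\langle HY,dW_2\rangle-\frac12\int|HY|^2ds\Big).$$
Girsanov's theorem, after stopping, gives
$$\mathbb E[D\,\Psi(W_1,y)]\le\int\Psi\,d\mathbb W\qquad\text{for all measurable }\Psi\ge0.\tag{3.10}$$
In particular, the law of $(W_1,y)$ is absolutely continuous with respect to $\mathbb W$.

Represent $\phi$ and $\beta$ as functionals of $y$, the latter nonanticipative. Let $\beta_j$ equal $\beta$ until $\int|\beta|^2ds$ reaches $j$, and zero afterwards. On path space, set $\zeta_j=y-\int\beta_j\,ds$ and
$$D_j=\exp\Big(\int\langle HLx+\beta_j,dy\rangle-\frac12\int|HLx+\beta_j|^2ds\Big).$$
Conditionally on $w_1$, Novikov's condition holds. So $\mathbb Q_j=D_j\mathbb W$ is a probability measure under which $(w_1,\zeta_j-\int HLx\,ds)$ is a Brownian motion. Let $X_j$ be $X$ evaluated on this motion. It is a function of $(w_1,\zeta_j)$, has the law of $X$, and is independent of $\zeta_j$.

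Up to a factor depending only on $y$, the density $D_j$ equals
$$\exp\Big(\int\langle HLx,d\zeta_j\rangle-\frac12\int|HLx|^2ds\Big).$$
By Bayes' formula, the $\mathbb Q_j$-conditional law of $w_1$ given $y$ depends only on $\zeta_j$. Thus $X_j$ is independent of $y$, and
$$\int\exp\Big(\langle\phi,X_j\rangle-\frac12|\phi|^2_{\operatorname{Cov}X}\Big)D_j\,d\mathbb W=1.$$
Under the original measure, almost surely $\beta_j=\beta$ for large $j$. By (3.10) and Fatou's lemma,
$$\mathbb E\exp\Big(\langle\phi,\check X\rangle-\frac12|\phi|^2_{\operatorname{Cov}X}-\int\langle e,dW_2\rangle-\frac12\int|e|^2ds\Big)\le1.$$
Jensen's inequality gives (3.9). ∎

### 3.3 Construction of the optimal control under weak coupling

**Theorem 3.1.** *Let (H1)–(H3) hold. There is $\varpi_0>0$, depending only on $T$, $\delta$, the dimensions and the bounds on the data, with the following property. If $\varpi\le\varpi_0$, then Problem (BSLQ-O) has a unique optimal control $u^*$. It is the linear control (3.5) associated with a minimizer of (3.4), and*
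$$J(\xi;u)\ge J(\xi;u^*)+\frac\delta2\|u-u^*\|^2\qquad\text{for all }u\in\mathcal U_{ad}.$$

*Proof.* Let $u^*=u^k$ attain $V_{\rm lin}$. Comparison with $u=0$ gives $\|k\|\le C$. Write an admissible control as $u=u^k+\mathcal Tw$, and put
$$e(t)=H(t)\Big(L(t)\varepsilon(t)+\int_0^tBw\,ds\Big).$$
By Lemma 3.2(ii), $HY-HLx-e$ is $\mathbb G^u$-adapted. Moreover,
$$e(t)=H(t)(L(t)-I)\varepsilon(t)-\mathbb E\Big[\int_t^TH(t)B(s)w(s)\,ds\,\Big|\,\mathcal F_t\Big].$$
Since $L(t)-I=\int_t^T\Theta HL\,ds$, the definition of $\Theta$ gives
$$|H(t)(L(t)-I)|^2\le C\int_t^T|H(t)B(s)|^2ds.$$
Therefore $\|e\|\le C\varpi\|w\|$.

Apply Lemma 3.3 with $X=\gamma(t)$ and $\phi=\lambda w(t)$, and optimize over $\lambda\in\mathbb R$. This gives
$$|\mathbb E\langle w(t),\check X\rangle|\le\|\gamma(t)\|\,\|w(t)\|\,\|e\|.$$
The Cauchy–Schwarz inequality gives the same bound with $\check X-X$ in place of $\check X$. By (3.7), (H3) and Lemma 3.2(i),
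$$J(\xi;u)-J(\xi;u^*)\ge\delta\|u-u^*\|^2-4\|\gamma\|\,\|w\|\,\|e\|\ge(\delta-C\varpi)\|u-u^*\|^2.$$
Take $\varpi_0=\delta/(2C)$. ∎

### 3.4 Failure of linear optimality

To construct nonlinear controls, we need a martingale that drives the observation and whose terminal value can be read from that observation without error. We adapt an idea from feedback coding: retransmit the decoding error at rapidly increasing amplitudes (see Gallager and Nakiboğlu [5]). Unbiased rounding preserves the martingale property.

**Lemma 3.4.** *Under (H1), fix $k$ and $0<s<t<T$. Let $w^0\in L^2(0,T)$ vanish on $[0,t]$, and put $c=-\int_0^TBw^0dr$ and $h=HLc$. Assume $\int_s^t|h|^2dr>0$.*

*Let $\phi_0$ be a real, square-integrable, $\mathcal F_s$-measurable variable. Let $\psi_0$ be a square-integrable function of the path $\zeta+\int_0^\cdot h\,\mathbb E[\phi_0|\mathcal F_r]\,dr$ on $[0,s]$.*

*For every $\Delta\ge1$ there is $\phi$ such that $\phi-\phi_0$ is an Itô integral with respect to $W_2$ over $[s,t]$, the control $u^k+\mathcal T\big((\phi-\mathbb E\phi)w^0\big)$ is admissible, and*
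$$\mathbb E|\phi-\phi_0|^2\le2\Delta\,\mathbb E|\phi_0-\psi_0|+Ce^{-\Delta^2/C},\qquad \mathbb P(\phi\ne\phi_0)\le\mathbb P(\psi_0\ne\phi_0)+Ce^{-\Delta^2/C}.$$
*The constant $C$ does not depend on $\phi_0$, $\psi_0$ or $\Delta$.*

*Proof.* Choose consecutive intervals $I_1,I_1',I_2,I_2',\dots$ in $[s,t]$ such that $I_j$ and $I'_j$ each carry the fraction $2^{-j-1}$ of $\int_s^t|h|^2dr$. Let $U_j$ be uniform on $(0,1)$ and determined by the increment of $W_2$ over $I_j$. Put
$$\Delta_j=2^j\Delta,\qquad \eta_j=\int_{I_j'}\langle h,d\zeta\rangle\Big/\int_{I_j'}|h|^2dr.$$
The variable $\eta_j$ is centered Gaussian with variance at most $C2^j$. Define recursively
$$\phi_j=\psi_{j-1}+\Delta_j\big\lfloor(\phi_{j-1}-\psi_{j-1})/\Delta_j+U_j\big\rfloor,$$
and let $\psi_j$ be the point of $\psi_{j-1}+\Delta_j\mathbb Z$ nearest to $\phi_j+\eta_j$, with ties broken downward.

Given the past at the start of $I_j$, the increment $\phi_j-\phi_{j-1}$ has mean zero and variance at most $\Delta_j|\phi_{j-1}-\psi_{j-1}|$. It is an Itô integral with respect to $W_2$ over $I_j$. Also,
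$$|\psi_j-\phi_j|\le2|\eta_j|1_{\{|\eta_j|\ge\Delta_j/2\}},\qquad \mathbb P(|\eta_j|\ge\Delta_j/2)\le2e^{-2^j\Delta^2/C}.$$
Summing the variances shows that $\phi_j$ converges, almost surely and in $L^2$, to a variable $\phi$ satisfying the first estimate. The second holds because $\phi_j=\phi_{j-1}$ whenever $\psi_{j-1}=\phi_{j-1}$. By the Borel–Cantelli lemma, $\psi_j\to\phi$ almost surely.

Take $w=(\phi-\mathbb E\phi)w^0$ and $u=u^k+\mathcal Tw$. On $I'_j$ we have $d\check\zeta=d\zeta+h(\phi_j-\mathbb E\phi)\,dr$. So $\phi_j+\eta_j$ is a function of $\check\zeta|_{[0,t]}$. By induction so is each $\psi_j$, and hence so is $\phi$.

Since $w=0$ on $[0,t]$, (3.8) and (V) show that $y$ and $\check\zeta$ have the same filtration there. Thus $\phi$ is $\mathcal G_t^u$-measurable and $w$ is $\mathbb G^u$-adapted. Subtract the contribution of $w$ in (3.8) and apply (V) again. This shows that $\check\zeta$, and therefore $u$, is $\mathbb G^u$-adapted on $[0,T]$. ∎

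**Theorem 3.2.** *Fix $A,B,H$ as in (H1). The following are equivalent.*

*(a) $\varpi=0$.*

*(b) For all $F$ and all weights satisfying (H1)–(H3), some linear control is optimal.*

*(c) There is $C$ such that $V_{\rm lin}\le CV$ for all bounded $F$ and all weights satisfying (H2) with $S=0$ and $G,Q,N_1,N_2,R$ uniformly positive definite.*

*For constant coefficients, (a) means that $HA^jB=0$ for every $j\ge0$.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate.

Suppose $\varpi>0$. There are $0<s<t<T$ such that $H(r)B(r')\ne0$ on a subset of $(s,t)\times(t,T)$ of positive measure. The vectors $\int_t^TBw^0dr$ form a subspace containing the range of $B(r')$ for almost every $r'>t$. Hence we can choose $w^0$ as in Lemma 3.4, with $k=0$ and $L=I$.

Let $\phi_0$ be the first coordinate of $W_1(s)$, and take $\xi=-c\phi_0$. Let $N_1=\lambda I$ and $S=0$, and let the other weights be identity matrices.

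Apply Lemma 3.4 with $\psi_0=0$ and $\Delta=1$. The resulting martingale $\varepsilon$ equals $-x$ on $[0,s]$ and is driven only by $W_2$ afterwards. By (3.6), $Z_1\equiv0$. So $V$ is bounded uniformly in $\lambda$.

For a linear control $u^k$ with $\|u^k\|=a$, we have $\|\Theta\|\le Ca$, and hence $|L(r)c|\ge|c|e^{-Ca}$. By (3.3),
$$J(\xi;u^k)\ge a^2+\lambda s|c|^2e^{-2Ca}.$$
Thus $V_{\rm lin}\ge(\log\lambda)^2/C$ for large $\lambda$, and (c) fails. The last assertion follows from the analyticity of $r\mapsto He^{rA}B$. ∎

Admissibility is a property of processes. We do not claim that the feedback laws of Lemma 3.4 have unique closed-loop solutions. Example 2.1, combined with the linear bound just proved, shows that an unbounded loss can also occur when they do.

### 3.5 An exact criterion for sequential problems

**Hypothesis (H4).** $A=Q=S=0$, $R$ is uniformly positive definite, and $N_1\ge N_2$ are constant. For some $0<t_0<t_1<T$, the functions $F,H,B$ vanish outside $[0,t_0]$, $[t_0,t_1]$ and $[t_1,T]$, respectively. Finally,
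$$\Sigma=\int_0^TFF^\top dt>0,\qquad\Gamma=\int_0^TBR^{-1}B^\top dt>0.$$

Put $\mathsf N_i=N_i+\Gamma^{-1}$. Testing (H3) with $R^{-1}B^\top\Gamma^{-1}c$ times a coordinate of $W_2(t_0)$ gives $\mathsf N_1\ge\mathsf N_2>0$. Put $L^\circ=(I+\Gamma N_1)^{-1}$.

For centered $u$, the variable $U=\int_0^TBu\,dt$ equals $\int(F-Z_1)\,dW_1-\int Z_2\,dW_2$. Completing squares gives
$$J(\xi;u)=V_0+\mathbb E\int_0^T\Big[|Z_1-L^\circ F|^2_{\mathsf N_1}+|Z_2|^2_{\mathsf N_2}+|u-R^{-1}B^\top\Gamma^{-1}U|_R^2\Big]dt,\tag{3.11}$$
where $V_0$ does not depend on $u$.

Consequently, a best linear control has $\Theta=0$ outside $[t_0,t_1]$ and
$$k(t,s)=-R(t)^{-1}B(t)^\top\Gamma^{-1}\Theta(s).\tag{3.12}$$
With $L_0=L(t_0)$, its gain $\Theta$ minimizes $|(L_0-L^\circ)\Sigma^{1/2}|^2_{\mathsf N_1}+\int|\Theta|_{\mathsf N_2}^2dt$. The derivative of $L_0$ in a direction $\Theta'$ is $L_0\int L^{-1}\Theta'HL\,dt$. So the first-order condition is
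$$L^\top\mathsf N_2\Theta=-\Lambda L^\top H^\top,\qquad\Lambda=L_0^\top\mathsf N_1(L_0-L^\circ)\Sigma.\tag{3.13}$$
Together with (3.1), this is a two-point boundary value problem for $L$. We call $u^k$ an *extremal* if (3.12) and (3.13) hold. For an extremal, define
$$\mathcal I(t)=\int_t^TL^\top H^\top HL\,ds,\qquad\mathcal I=\mathcal I(0),\qquad\mathcal M=\Lambda(\Sigma^{-1}+\mathcal I)\Lambda^\top.$$

**Theorem 3.3.** *Let (H1)–(H4) hold. An extremal is optimal for Problem (BSLQ-O) if and only if*
$$\langle\mathsf N_2c,c\rangle^2\ge4\langle\mathcal Ic,c\rangle\langle\mathcal Mc,c\rangle\qquad\text{for all }c\in\mathbb R^n.\tag{3.14}$$
*Thus $V=V_{\rm lin}$ if and only if some extremal satisfies (3.14).*

*Proof.* **Step 1: Two identities.** Differentiating and using (3.13), we find
$$L(t)^\top\mathsf N_2L(t)+\Lambda\mathcal I(t)+\mathcal I(t)\Lambda^\top=\mathsf N_2\qquad\text{for all }t.\tag{3.15}$$
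Put $X=\Sigma^{-1}\xi-\int_0^TL^\top H^\top dW_2$. It is uncorrelated with $\zeta$, hence independent of it, and $\operatorname{Cov}X=\Sigma^{-1}+\mathcal I$.

For centered $u=u^k+\mathcal Tw$ we have $\varepsilon(0)=0$. Equations (3.6), (3.11) and (3.13) give
$$J(\xi;u)-J(\xi;u^k)\ge2\,\mathbb E\langle\varepsilon(T),\Lambda X\rangle+\sum_{i=1}^2\mathbb E\int_0^T|Lz_i|^2_{\mathsf N_i}dt,\tag{3.16}$$
with equality when $w=-R^{-1}B^\top\Gamma^{-1}\varepsilon(T)$.

**Step 2: A matrix form of (3.14).** Assume (3.14) and fix $\eta>0$. We claim that for some $\kappa>0$,
$$\kappa\mathcal I+\kappa^{-1}\mathcal M\le\mathsf N_2+\eta I.\tag{3.17}$$
This is a known property of overdamped matrix pencils [4, 15], and we recall the argument.

Replace $\mathsf N_2$ by $\mathsf N_2+\eta I$. By compactness, we can then enlarge $\mathcal I$ and $\mathcal M$ to positive definite matrices while keeping (3.14). By congruence, assume $\mathsf N_2+\eta I=I$. Choose $\kappa$ minimizing the largest eigenvalue of $\kappa\mathcal I+\kappa^{-1}\mathcal M$.

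The one-sided derivatives in $\kappa$ show that the form $\kappa\mathcal I-\kappa^{-1}\mathcal M$ is neither positive nor negative definite on the top eigenspace. So it vanishes at a unit vector $c$ of that space. The eigenvalue is then $2\sqrt{\langle\mathcal Ic,c\rangle\langle\mathcal Mc,c\rangle}\le1$.

**Step 3: Sufficiency.** Let $u$ be centered and admissible. Apply Lemma 3.3 at time $T$, with $e=HL\varepsilon$ and $\phi=-\kappa^{-1}\Lambda^\top\varepsilon(T)$. Since $X=\check X+\int L^\top H^\top HL\varepsilon\,dt$ and $\varepsilon$ is a martingale,
$$2\,\mathbb E\langle\varepsilon(T),\Lambda X\rangle\ge\mathbb E\int_0^T\big[2\langle\varepsilon,\Lambda L^\top H^\top HL\varepsilon\rangle-\kappa|HL\varepsilon|^2\big]dt-\kappa^{-1}\mathbb E|\varepsilon(T)|_{\mathcal M}^2.$$
Insert this in (3.16), and use Itô's isometry, $\mathsf N_1\ge\mathsf N_2$ and (3.15). Since $\mathcal I(t)\le\mathcal I$, (3.17) gives
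$$J(\xi;u)-J(\xi;u^k)\ge\sum_i\mathbb E\int_0^T\big\langle(\mathsf N_2-\kappa\mathcal I(t)-\kappa^{-1}\mathcal M)z_i,z_i\big\rangle dt\ge-\eta\,\mathbb E|\varepsilon(T)|^2.$$
Let $\eta\downarrow0$.

**Step 4: A detectable rare event.** Suppose that (3.14) fails at $c$. Then $H\ne0$. Decreasing $t_1$ if necessary, we may assume $\mathcal I(t)\ne0$ for all $t<t_1$. The null spaces of these matrices are nested proper subspaces, so their union is a proper subspace. After a small perturbation of $c$, we may therefore assume $\int_t^{t_1}|HLc|^2ds>0$ for all $t<t_1$.

Choose $\mu>0$ such that
$$\mu^2|c|^2_{\mathcal M}<|c|^2_{\mathcal I},\qquad |c|^2_{\mathsf N_2}<2\mu|c|^2_{\mathcal M}.\tag{3.18}$$
Set $\Omega=(\Sigma^{-1}+\mathcal I)^{-1}$, $b=-\mu\,\Omega^{-1}\Lambda^\top c$, $a=\Sigma(b+\mathcal Ic)$ and $d=a+c$.

For $f=HL(I+\Sigma\mathcal I)^{-1}d$, both $\operatorname{Var}\int\langle f,d\zeta\rangle$ and $\int\langle f,HLd\rangle\,dt$ equal
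$$\langle(\mathcal I-\mathcal I\Omega\mathcal I)d,d\rangle=|a|^2_{\Sigma^{-1}}+|c|^2_{\mathcal I}-|b|^2_\Omega>|a|^2_{\Sigma^{-1}}.$$
The equality follows from $\mathcal Id=\Omega^{-1}a-b$, and the inequality from (3.18). Restrict $f$ to $[s,s']\subset(t_0,t_1)$, with $s$ close to $t_0$ and $s'$ close to $t_1$, and normalize it. For some $\vartheta$ we then have
$$\operatorname{Var}\int_s^{s'}\langle f,d\zeta\rangle=1,\qquad |a|_{\Sigma^{-1}}<\vartheta<\vartheta':=\int_s^{s'}\langle f,HLd\rangle\,dt.$$

Let $\sigma\to\infty$. Choose an event $E'$ of probability $1/\sigma$, determined by $W_2(s)-W_2(t_0)$. Put
$$E=\{|\xi-\sigma a|\le1\}\cap E',\qquad\phi_0=\sigma1_E,\qquad p_\sigma=\sigma^2\,\mathbb P(E).$$
Then $\mathbb P(E)=\exp\big(-\frac12\sigma^2|a|^2_{\Sigma^{-1}}+O(\sigma)\big)$. Define
$$\Xi=\int_s^{s'}\langle f,d\zeta+HLc\,\phi_0\,dt\rangle,\qquad\psi_0=\sigma1_{\{\Xi>\vartheta\sigma\}}.$$
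Off $E$, the statistic $\Xi$ agrees with a standard normal variable. So a false alarm has probability at most $e^{-\vartheta^2\sigma^2/2}$. On $E$, it equals $\vartheta'\sigma+O(1)+\int_s^{s'}\langle f,dW_2\rangle$, and the last term is independent of $E$. Hence, for some $\eta>0$ and all large $\sigma$,
$$\mathbb P(\psi_0\ne\phi_0)\le e^{-\eta\sigma^2}\,\mathbb P(E).$$

**Step 5: Necessity.** Apply Lemma 3.4 on $[s',t_1]$, with $w^0=-R^{-1}B^\top\Gamma^{-1}c$ and $\Delta=\sigma^2$. We obtain a centered admissible control $u$ for which equality holds in (3.16), with
$$\varepsilon(T)=c(\phi-\mathbb E\phi),\qquad\mathbb E|\phi-\phi_0|^2=o(p_\sigma),\qquad\mathbb P(\phi\ne\phi_0)\le\mathbb P(E).$$

The martingale $\mathbb E[\phi|\mathcal F_t]$ accumulates variance at most $p_\sigma/\sigma$ before $t_0$, and $o(p_\sigma)$ after $s$. On $[t_0,s]$ it is driven only by $W_2$ and accumulates variance at most $p_\sigma$. So the sum in (3.16) is at most
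$$p_\sigma\Big(\max_{[t_0,s]}|Lc|^2_{\mathsf N_2}+o(1)\Big).$$

Next, $\mathbb E[X\mid E]=\sigma\Sigma^{-1}a+O(\sqrt\sigma)$. Since $X$ is Gaussian,
$$\mathbb E\big[|X|^21_{\{\phi\ne\phi_0\}}\big]\le C\,\mathbb P(E)\big(1-\log\mathbb P(E)\big)=O(p_\sigma).$$
By the Cauchy–Schwarz inequality, $\mathbb E[(\phi-\phi_0)X]=o(p_\sigma)$. Therefore
$$\limsup_{\sigma\to\infty}\frac{J(\xi;u)-J(\xi;u^k)}{p_\sigma}\le\max_{[t_0,s]}|Lc|^2_{\mathsf N_2}+2\langle c,\Lambda(\mathcal Ic+b)\rangle.$$
By (3.15), the right side tends to $|c|^2_{\mathsf N_2}-2\mu|c|^2_{\mathcal M}<0$ as $s\downarrow t_0$. So $u^k$ is not optimal. ∎

**Corollary 3.1.** *Let (H1)–(H4) hold with $n=1$ and $N_1=N_2=N$. Put $\theta=(1+\Gamma N)^{-1}$, and define the signal-to-noise ratio $\varsigma=\Sigma\int_0^T|H|^2dt$.*

*(i) If $1+\Gamma N\ge1/\sqrt2$, a linear control is optimal for every $\varsigma$.*

*(ii) If $0<1+\Gamma N<1/\sqrt2$, let $\ell_c\in(1,\sqrt2)$ solve $\ell_c^3=2\theta(\ell_c^2-1)$. Then a linear control is optimal if and only if*
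$$\varsigma\le\frac{\log\ell_c}{\ell_c(\theta-\ell_c)}.$$

*Proof.* Write $\ell=L_0$ and $\mathsf N=N+\Gamma^{-1}$. By (3.13), $\Theta=-\Lambda H^\top/\mathsf N$ and $\Lambda=\mathsf N\Sigma\ell(\ell-\theta)$. So extremals correspond to the roots of
$$\log\ell=\varsigma\,\ell(\theta-\ell),$$
all of which lie between $1$ and $\theta$. By (3.15), $2\Lambda\mathcal I=\mathsf N(1-\ell^2)$. Hence
$$4\mathcal I\mathcal M=\mathsf N^2(1-\ell^2)(1+\ell^2-2\theta\ell),$$
and (3.14) becomes $\ell^3-2\theta(\ell^2-1)\ge0$.

This holds when $\ell\le1$. If $\theta>1$, the cubic decreases on $[1,\theta]$ from $1$ to $\theta(2-\theta^2)$, which proves (i). If $\theta>\sqrt2$, the cubic is negative at $\sqrt2$, and the criterion is $\ell\le\ell_c$. Since $\log\ell/[\ell(\theta-\ell)]$ increases on $[1,\ell_c]$, (ii) follows. ∎

For instance, if $\Gamma=1$ and $N=-1/2$, linear controls cease to be optimal above $\varsigma\approx0.184$.

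**Remark 3.1.** In [10], convexity is required only for $W_2$-adapted controls. That would not suffice here. Take the scalar sequential model with $G=0$, but with $\mathsf N_1<0<\mathsf N_2$. Its cost is uniformly convex on $W_2$-adapted controls. The gain $\Theta=aH^\top$ gives $\ell=e^{a\|H\|^2}$ and cost
$$\Sigma\big[N_1\ell^2+\Gamma^{-1}(1-\ell)^2\big]+\mathsf N_2a^2\|H\|^2.$$
Thus $V=-\infty$ for every $H\ne0$.

### 3.6 Simultaneous observation and action

For a nonnegative scalar weight, observation and action need not be separated in time. The proof uses a rate–distortion bound, in the spirit of [2].

**Theorem 3.4.** *Let (H1)–(H3) hold with $n=d_2=1$, $A=Q=S=0$, $R$ uniformly positive definite, and $N_1=N_2=N\ge0$ constant. Suppose that $F=0$ after some $t_0\in(0,T)$, that $B$ and $H$ vanish before $t_0$, and that*
$$\Sigma=\mathbb E\xi^2>0,\qquad\Gamma(t)=\int_t^TBR^{-1}B^\top ds>0\quad\text{for }t<T.$$
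*Then a linear control is optimal.*

*Proof.* Put $\Pi=1/\Gamma$, $\rho=\dot\Pi\ge0$, $\mathsf N=N+\Pi$ and $\theta=\Pi_0/\mathsf N_0\in(0,1]$. A subscript $0$ on a function denotes its value at $t_0$.

For a centered admissible $u$, let $U=\int_0^TBu\,dt$ and $M(t)=\mathbb E[\xi-U|\mathcal F_t]$. Hats denote conditional expectations given $\mathcal G^u_t$, and tildes denote the corresponding errors. Write $Z=(Z_1,Z_2)$.

**Step 1: Reduction of the cost.** Let $D=\hat U-\int_0^\cdot Bu\,ds$. By the Cauchy–Schwarz inequality, $\Pi(t)\mathbb ED(t)^2\le\mathbb E\int_t^T|u|_R^2ds$, which tends to $0$ as $t\uparrow T$. Applying the product rule to $\Pi\,\mathbb ED^2$ gives
$$\mathbb E\int_0^T|u|_R^2dt=\int_0^T\Pi\,d\mathbb E\hat U^2+\mathbb E\int_0^T|u-R^{-1}B^\top\Pi D|_R^2dt.$$
The first term on the right equals $\Pi_0\mathbb EU^2+\int_{t_0}^T\rho\,\mathbb E\tilde U^2dt$. For $t\ge t_0$,
$$\mathbb E\tilde U^2=\mathbb E\int_t^T|Z|^2ds+\mathbb E(\tilde\xi-\tilde M)^2.$$
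Hence
$$J(\xi;u)-N\theta\Sigma\ge\mathsf N_0\mathbb E(M_0-\theta\xi)^2+\int_{t_0}^T\big[\mathsf N\,\mathbb E|Z|^2+\rho\,\mathbb E(\tilde\xi-\tilde M)^2\big]dt.\tag{3.19}$$

For the controls (3.5), $\mathcal V(s;p,q)=\Pi(s)(p-q)^2$ and $d\hat U=(K-LK-\Theta)\,d\nu$, so equality holds. A best linear control therefore has $\Theta=0$ before $t_0$ and minimizes
$$\mathsf N_0\Sigma(L_0-\theta)^2+\int_{t_0}^T\big[\mathsf N\Theta^2+\rho(1-L)^2P\big]dt,\qquad P(t)^{-1}=\Sigma^{-1}+\int_{t_0}^tH^2L^2ds.$$

**Step 2: Properties of the minimizer.** If $L_0>1$, then $\Theta=0$ is strictly better. Once $L$ reaches $1$, it is strictly best to keep it there. So $0<L\le1$.

Variations of $\Theta$ supported away from $T$ give $\mathsf N\Theta=-H\lambda$, where
$$\lambda_0=\mathsf N_0\Sigma L_0(L_0-\theta),\qquad\dot\lambda=-\rho L(1-L)P-H^2L^2b,\qquad b(t)=\int_t^T\rho(1-L)^2P^2ds.$$
Thus $\lambda$ is nonincreasing and $\dot L=H^2\lambda L/\mathsf N$.

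Suppose $\lambda$ is somewhere negative, and let $t'$ be the infimum of such times. Then $L$ is nonincreasing on $[t',T]$, so $L=1$ and $\lambda$ is constant there. By continuity $t'=t_0$, and then $\lambda_0=\mathsf N_0\Sigma(1-\theta)\ge0$, a contradiction.

So $\lambda\ge0$. Consequently $\rho(1-L)$ is integrable, and differentiation verifies that
$$\lambda(t)+\frac{b(t)}{P(t)}=\lambda(T)+\int_t^T\rho(1-L)P\,ds.\tag{3.20}$$
Put $v^*=L^2P$ and $\alpha=\lambda/v^*$. Then $\alpha_0=\mathsf N_0(1-\theta/L_0)<\mathsf N_0$, and
$$\dot\alpha=-\rho(1-L)/L-H^2b/P-\alpha H^2v^*(2\alpha/\mathsf N-1).\tag{3.21}$$
Since $\dot\alpha\le0$ when $\alpha\ge\mathsf N$, and $\mathsf N$ is nondecreasing, we have $0\le\alpha\le\mathsf N$.

**Step 3: Bounds for an arbitrary control.** Put $v=\mathbb E\tilde M^2=\mathbb E\tilde Y^2$ and $q(t)=\Sigma\exp(-\int_{t_0}^tH^2v\,ds)$.

The relative entropy of the law of $y|_{[0,t]}$ with respect to Wiener measure is $\frac12\mathbb E\int_0^tH^2\hat Y^2ds$ (see [9] and [12, Chapter 7]). Apply this formula also conditionally on $\xi$, and subtract. The mutual information between $\xi$ and $y|_{[0,t]}$ is then at most $\frac12\int_{t_0}^tH^2v\,ds$.

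The Gaussian rate–distortion bound [7] says that information $I$ leaves a mean square error of at least $\Sigma e^{-2I}$. So $\mathbb E\tilde\xi^2\ge q$. Using $2\tilde\xi\tilde M\le L\tilde\xi^2+\tilde M^2/L$, $\tilde M(T)=\tilde\xi(T)$ and $\tilde\xi(t_0)=\xi$, we obtain
$$\mathbb E(\tilde\xi-\tilde M)^2\ge(1-L)(q-v/L),\qquad v(T)\ge q(T),\qquad\mathbb E(M_0-\theta\xi)^2\ge(\sqrt{v_0}-\theta\sqrt\Sigma)^2.$$

The innovation $d\nu=H\tilde M\,dt+dW_2$ is a $\mathbb G^u$-Brownian motion [8]. With $\bar z=\mathbb EZ_2$, every deterministic $f\in L^2$ satisfies
$$\mathbb E\Big[(\hat M(t)-\hat M(s))\int_s^tf\,d\nu\Big]=\int_s^tf\,(Hv+\bar z)\,dr.$$
Since $v=\mathbb EM^2-\mathbb E\hat M^2$, the Cauchy–Schwarz inequality gives $dv\le[\mathbb E|Z|^2-(Hv+\bar z)^2]\,dt$. Therefore
$$\mathsf N\,\mathbb E|Z|^2dt-\alpha\,dv\ge\big[(\mathsf N-\alpha)\bar z^2+\alpha(Hv+\bar z)^2\big]dt\ge\alpha(1-\alpha/\mathsf N)H^2v^2dt.$$

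**Step 4: Convexity.** Insert these bounds in (3.19) and integrate by parts. Then $J(\xi;u)-N\theta\Sigma$ is at least
$$\mathsf N_0(\sqrt{v_0}-\theta\sqrt\Sigma)^2-\alpha_0v_0+\alpha(T)q(T)+\int_{t_0}^T\Big[\alpha\Big(1-\frac\alpha{\mathsf N}\Big)H^2v^2-\dot\alpha v+\rho(1-L)\Big(q-\frac vL\Big)\Big]dt.$$
For the best linear control, $v=v^*$, $q=P$, and every inequality above is an equality.

The displayed functional is convex in $(v_0,v)$, because $q$ is convex in $v$ and enters with nonnegative coefficients. At $(v_0^*,v^*)$, its derivative in $v_0$ is $\mathsf N_0(1-\theta/L_0)-\alpha_0=0$. By (3.21), its derivative in $v(t)$ is
$$H^2\Big[\lambda+\frac bP-\lambda(T)-\int_t^T\rho(1-L)P\,ds\Big],$$
which vanishes by (3.20). So $(v_0^*,v^*)$ is a global minimizer, and $J(\xi;u)\ge V_{\rm lin}$. ∎

## 4. Conclusions

Under (H1)–(H3), linear controls solve the partially observed BSLQ problem when the anticausal response is small relative to the data. They solve it for all data only when that response is zero. Under (H4), inequality (3.14) gives the exact boundary. In the scalar case with a single weight on $Z$, this boundary lies strictly inside the range of indefinite, uniformly convex costs.

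Two questions remain open. We have no exact criterion when observation and action overlap. When $V<V_{\rm lin}$, we do not know whether the infimum is attained.
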